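# Fundraising on a Timetable: A $1-O(1/\kappa)$ Guarantee for Crowdfunding Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aminian and Niazadeh (2026) model a platform on which all-or-nothing projects with hard deadlines compete for donors, with Poisson arrivals and weakly substitutable choice. They earn a $1-\tilde O(1/\kappa)$ share of a fluid benchmark in a market of scale $\kappa$, and they leave open whether the polylogarithmic factor is needed. We show that it is not. In their model, at every market size, a simple policy loses in expectation less than one project of each type per deadline period. On their hard instance, our guarantee equals their impossibility bound.

We also drop two of their assumptions: donors may react to funding progress, and gift sizes may depend on the donor. Suppose a type's funding levels form $r$ intervals, within which donors do not distinguish levels, and gifts depend on the donor only in single-level intervals. One can always take $r$ equal to the goal $G$. The loss is then at most $r^2$ projects per deadline period, so the ratio remains $1-O(1/\kappa)$. On some instances every online policy loses nearly $r^2/2$, and the worst large-market loss at goal $G$ is $(1/2+o(1))G^2$ as $G$ grows. Strictly feasible fairness floors can be met exactly in large markets.

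Finally, if the funding levels in use have unique dual prices, a feedback policy attains $1-e^{-\Omega(\kappa)}$. In the original model this condition holds for almost all arrival rates and feasible floors.

**Key words:** crowdfunding platforms; online resource allocation; assortment optimization; queues with deadlines; fairness; fluid approximation

## 1. Introduction

On a platform such as DonorsChoose, a teacher's request is paid out only if it reaches its goal before its deadline. Donors give to what they are shown. The platform's display decisions therefore determine whether their gifts complete some projects or are scattered over many that fail.

Aminian and Niazadeh (2026), henceforth AN, formalize this problem and bound every policy by a fluid linear program. Their main result (Theorem 3) is that their Curate-Share policy earns a $1-\tilde O(1/\kappa)$ share of this benchmark when all arrival rates are multiplied by $\kappa$. Fairness floors are met up to the same factor. They also exhibit an instance on which every policy loses an $\Omega(1/\kappa)$ share. Their analysis assumes that a donor's choice ignores funding progress and that a gift's size does not depend on who gives it.

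We address three questions:

- *Can the polylogarithmic factor be removed, and what is the exact worst-case loss?*
- *Does the guarantee survive when donors react to progress and differ in what they give?*
- *Is a loss of order $1/\kappa$ typical?*

### 1.1. Challenges

Curate-Share divides a type's donors evenly among its active projects. Each project then races its own random donation clock, and making late projects rare requires a clock rate that grows with the market. The resulting loss terms in AN are $O(\log\kappa/\kappa)$ and $O((\log\kappa)^{G-1}/\kappa)$ for a goal of $G$ units.

Heterogeneous donors add a second difficulty. A project may need different donors at different stages, so it passes through a network of critically loaded queues under one deadline. For this reason AN regard their payment assumption as structural.

The closest results outside crowdfunding cover neither difficulty in full. He et al. (2026) study pairwise matching with exponential patience. They obtain $1-O(1/\kappa)$ under a general position condition and $1-O(1/\sqrt\kappa)$ without it. Kruk et al. (2011) derive the heavy-traffic limit of a single queue with deadlines. Their heuristic formula for lost customers predicts, at critical load, one loss per deadline period. We need an inequality at every market size, for projects that visit several queues.

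### 1.2. Contributions and Results

Write $w_j$, $G_j$ and $D_j$ for the value, goal and deadline of type $j$, and $\mathrm{OPT}$ for the fluid benchmark. All results assume Poisson arrivals and weakly substitutable choice.

**(i) The exact worst case in the original model (Sections 4.4 and 4.5).** If an optimal fluid plan sends donations to type $j$ at rate $y_j$, our Timetable policy earns at least
$$\mathrm{OPT}-\sum_j \frac{w_j\,y_j}{1+y_jD_j}\ \ge\ \mathrm{OPT}-\sum_j\frac{w_j}{D_j}.$$
The last sum depends on neither the goals nor the market size. The first bound equals AN's impossibility bound on their instance at every scale. This settles their open question.

**(ii) Heterogeneous donors (Section 4.4).** We allow choice to depend on which of $r_j$ *bands* of levels a project is in, and gifts to depend on the donor in single-level bands. The original model has $r_j=1$, while $r_j=G_j$ removes both restrictions. The loss is at most $\sum_j w_jr_j^2/D_j$. The guarantee holds project by project from an empty start. In large markets it yields exact fairness if the floors are strictly feasible.

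**(iii) The price of heterogeneity (Sections 4.5 and 5.1).** For online policies, the coefficient $r^2$ is optimal within a factor of two. As a function of the goal, the worst large-market coefficient is $G^2/2+O(G^{3/2}\sqrt{\log G})$. Dropping either one of AN's two assumptions already produces this worst case.

**(iv) Exponentially small loss (Section 5.2).** If the levels in use have unique dual prices, the ratio improves to $1-e^{-\Omega(\kappa)}$. In the original model this covers almost all arrival rates and feasible floors.

### 1.3. Sketch of the techniques

We take from AN the fluid program, the survival chain and exact-rate display, extending them to our model. We replace their sharing and admission rules.

Each band receives a fixed slot in a project's lifetime, and each band serves one project at a time in order of arrival. A project that finishes a band early waits for its next slot. The input to every band is therefore dominated by a delayed copy of the Poisson arrival stream. Looking backward in time from a late project, we find a martingale that must climb from that project's own service time to the slot length without touching zero. Optional stopping bounds the chance of this.

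For the impossibility result, a level that wastes few donors must hold a long queue on average, and the resulting waits must fit within one deadline. The matching policy uses a product-form network to pool the deadline across levels.

### 1.4. Numerical and managerial insights

We run no new experiments, but our bound can be evaluated on AN's DonorsChoose calibration. It has 42 types, 120-day deadlines and a benchmark of 279.0 funded projects per day under unit weights. Timetable loses at most $42/120=0.35$ projects per day, so its ratio in that model is provably above **0.9987**. AN report a simulated ratio of 0.997 for Curate-Share with tuned caps, and 0.86 for oldest-first service without the plan.

**Roadmap.** Sections 2 and 3 give the model and the benchmark. Section 4 presents the policy, its guarantee and its limits. Section 5 treats large markets, and Section 6 concludes. Further related work is in Section EC.1 and the proofs are in Section EC.2.

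## 2. Model

### 2.1. Primitives

**Projects and donors.** There are finitely many project types $j$ and donor types $i$. They arrive as independent Poisson processes with rates $\lambda_j>0$ and $\mu_i>0$. A type-$j$ project has an integer goal $G_j\ge1$, a deadline $D_j>0$ measured from its arrival, and a value $w_j\ge0$. Its *level* is the amount it has raised.

**Choice model.** The levels $0,\dots,G_j-1$ are partitioned into consecutive intervals $B_{j1},\dots,B_{jr_j}$, called *bands*. An assortment $R$ is the set of type–band pairs from which a live project is shown. A type-$i$ donor selects $(j,k)\in R$ with probability $\varphi_i(j,k\mid R)$ and leaves with the remaining probability. She gives to a displayed project of the selected pair. Let $\widehat F_i$ be the convex hull of the vectors $\varphi_i(\cdot\mid R)$, extended by zero outside $R$.

**Payments.** A type-$i$ donor who gives to a type-$j$ project at level $g$ pays a positive integer, drawn afresh from $q_{ijg}$. We write $\bar q_{ijg}(a)=\sum_{b\ge a}q_{ijg}(b)$.

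**ASSUMPTION 1.** *(a) Choice is weakly substitutable: $\varphi_i(s\mid R)\ge\varphi_i(s\mid R')$ whenever $s\in R\subseteq R'$. (b) The law $q_{ijg}$ does not depend on $i$ unless $\{g\}$ is a band of type $j$.*

**REMARK 1 (Scope).** The case $r_j\equiv1$ is AN's model. When $r_j=G_j$, part (b) is vacuous and choice may depend on exact levels. Bands can always be refined by letting the donor pick uniformly among the displayed sub-bands of the pair she selected, which preserves (a). In particular, our model includes donor-dependent payments with *type-only choice*, where the chance of selecting a type depends only on which types are shown.

### 2.2. Policy, objective, and constraints

The platform starts empty. It decides which projects to admit and what to show each donor. A project earns $w_j$ if it reaches $G_j$ by its deadline, and otherwise expires with no value. Policies are online: they may randomize and use the whole past, but not the future.

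Let $S_j^{\pi,T}$ be the expected number of type-$j$ projects that policy $\pi$ funds by time $T$, divided by $T$. The objective is
$$J(\pi)=\limsup_{T\to\infty}\sum_jw_jS_j^{\pi,T}.$$
A policy is *fair* if $\liminf_T S_j^{\pi,T}\ge\beta_j\lambda_j$ for each $j$ in a protected set $\mathcal P$, which may be empty. In the market of *scale* $\kappa$, all arrival rates of a fixed instance are multiplied by $\kappa$.

## 3. The fluid benchmark

Let $x_{ijg}\ge0$ be the rate of type-$i$ donations to type-$j$ projects at level $g$. Define
$$M_j(g)=\sum_i x_{ijg},\qquad S_j=\sum_{i,g}\bar q_{ijg}(G_j-g)\,x_{ijg},$$
$$\Pi_j(0)=\lambda_j,\qquad \Pi_j(g)=\sum_i\sum_{h<g}q_{ijh}(g-h)\,x_{ijh}\quad(1\le g<G_j).$$
The fluid program maximizes $\sum_jw_jS_j$ subject to
$$M_j(g)\le\Pi_j(g)\quad\text{for all }j,g,\tag{1}$$
$$\Big(\sum_{g\in B_{jk}}x_{ijg}\Big)_{(j,k)}\in\mu_i\widehat F_i\quad\text{for all }i,\tag{2}$$
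$$\rho_j:=S_j/\lambda_j\ge\beta_j\quad\text{for all }j\in\mathcal P.\tag{3}$$
A feasible solution is a *plan*. We assume that a plan exists and that the optimal value $\mathrm{OPT}$ is positive. This value is proportional to $\kappa$.

When $r_j\equiv1$, the program is equivalent to AN's, which uses only the variables $M_j(g)$ and requires $y=(\sum_gM_j(g))_j\in\sum_i\mu_i\widehat F_i$. Indeed, given a decomposition $y=\sum_iy^i$ with $y^i\in\mu_i\widehat F_i$, set $x_{ijg}=M_j(g)y^i_j/y_j$. Throughout, $0/0=0$.

**PROPOSITION 1 (The program is an upper bound).** *Every fair policy satisfies $J(\pi)\le\mathrm{OPT}$.*

## 4. The online algorithm: a timetable

Fix any plan $x$.

### 4.1. Maintenance

We use AN's survival chain with a mixed payment law. A project that reaches level $g<G_j$, including level $0$ on arrival, is *kept* with probability $M_j(g)/\Pi_j(g)$. Otherwise it is dropped and never shown again. A kept project next receives a payment with law
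$$q_{jg}=\sum_i \frac{x_{ijg}}{M_j(g)}\,q_{ijg}.$$
A trajectory of this chain is a *route*. A route is *successful* if it reaches the goal. Let $K_{jk}$ be the number of donations it receives at levels in $B_{jk}$.

**LEMMA 1 (The chain follows the plan).** *A route is successful with probability $\rho_j$, and $\lambda_j\mathbb E K_{jk}=y_{jk}$, where $y_{jk}:=\sum_{g\in B_{jk}}M_j(g)$.*

### 4.2. Display

**LEMMA 2 (Exact rates).** *Suppose that at each time the platform assigns a rate $z_{i\ell}\ge0$ to each donor type $i$ and live project $\ell$. Suppose also that, for each $i$, the totals by type–band pair are coordinatewise at most some point of $\mu_i\widehat F_i$. Then there is a display rule under which $\ell$ receives type-$i$ donations at rate exactly $z_{i\ell}$.*

### 4.3. The Timetable policy

Put $d_j=D_j/r_j$, and maintain one first-come-first-served queue for each pair $(j,k)$.

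- **(T1) Entry.** A kept project whose level lies in $B_{jk}$ at age $(k-1)d_j$ joins queue $(j,k)$ at that age.
- **(T2) Service.** The head of queue $(j,k)$ receives type-$i$ donations at rate $\sum_{g\in B_{jk}}x_{ijg}$. No other project is shown.
- **(T3) Exit.** A project leaves the queue when it is funded, is dropped, or moves to a higher band. In the last case it waits until (T1) applies again.
- **(T4) Cutoff.** A project still in queue $(j,k)$ at age $kd_j$ is *late* and is abandoned.

Rule (T2) is feasible by (2) and Lemma 2. The head receives donations at total rate $y_{jk}$. At level $g$ its payments have law $q_{jg}$: in a single-level band the donors are mixed in the planned proportions, and in any other band the mixture is irrelevant.

When $r_j=1$, the policy just serves the kept projects of type $j$ oldest first at the planned rate. It has no parameter to tune.

### 4.4. The guarantee

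**LEMMA 3 (Chance of being late).** *Conditional on its arrival time and route, a type-$j$ project is late in queue $(j,k)$ with probability at most $K_{jk}/(1+y_{jk}d_j)$.*

**THEOREM 1 (Guarantee at every market size).** *Under Assumption 1, run Timetable on any plan. A type-$j$ project arriving at any time is funded with probability at least*
$$\rho_j-\frac1{\lambda_j}\sum_{k=1}^{r_j}\frac{y_{jk}}{1+y_{jk}d_j}\ \ge\ \rho_j-\frac{r_j^2}{\lambda_jD_j}.\tag{4}$$
*For an optimal plan,*
$$\boxed{\,J(\pi)\ \ge\ \mathrm{OPT}-\sum_{j,k}\frac{w_j\,y_{jk}}{1+y_{jk}d_j}\ \ge\ \mathrm{OPT}-\sum_j\frac{w_jr_j^2}{D_j}.\,}\tag{5}$$
*In particular, $J(\pi)\ge(1-O(1/\kappa))\,\mathrm{OPT}$.*

Each floor is thus met up to $O(1/\kappa)$. With some slack, the violation disappears.

**COROLLARY 1 (Exact fairness).** *Suppose some plan satisfies (3) strictly. For all large $\kappa$, Timetable on a suitable plan funds each protected type-$j$ project with probability at least $\beta_j$ and earns $(1-O(1/\kappa))\,\mathrm{OPT}$.*

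### 4.5. The upper bound

Proposition 2 of AN considers one type with $G=1$, $w=1$ and $\lambda=\mu$, where every donor gives to the displayed project. It shows that every policy, even an offline one, has $J(\pi)\le\mathrm{OPT}-\mu/(1+\mu D)$. Here $y=\mu$, so this is exactly the first bound in (5). Disjoint copies of the instance show that, for $r_j\equiv1$, that bound cannot be improved for any positive values of $(w_j,y_j,D_j)_j$.

The quadratic dependence on the number of bands is also necessary.

**THEOREM 2 (Heterogeneity has a quadratic price).** *Fix $D>0$, $\varepsilon\in(0,1/2)$ and integers $r\ge1$, $m\ge2$. There are single-type instances with $w=1$ and no floors on which the following hold as $\kappa\to\infty$, uniformly over online policies.*

*(a) With $G=r$, single-level bands and donor-independent payments,*
$$\mathrm{OPT}-J(\pi)\ge(1-\varepsilon-o(1))\frac{r^2}{2D}.$$

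*(b) With $G=r+m$, type-only choice and donor-dependent payments,*
$$\mathrm{OPT}-J(\pi)\ge\Big(1-\varepsilon-\frac1m-o(1)\Big)\frac{r^2}{2D}.$$

## 5. Large markets

### 5.1. Pooling the deadline

Timetable reserves a full slot for every band, even when its queue is short. Sharing this slack across levels closes the factor of two between Theorems 1 and 2 when bands are single levels and the goal is large. Let $\gamma(1)=1$ and
$$\gamma(G)=\frac{G\,\big(G/2+\sqrt{G\ln G}+1\big)}{1-G^{-2}}\qquad(G\ge2).$$

**THEOREM 3 (Pooled deadline).** *Fix an instance satisfying Assumption 1 and a plan, and scale both by $\kappa$. There are policies such that, for every $j$, as $\kappa\to\infty$,*
$$\liminf_{T\to\infty}S_j^{\pi,T}\ \ge\ S_j-\frac{\gamma(G_j)}{D_j}-o(1).$$

Let $\Lambda(G)$ be the supremum of $\limsup_{\kappa\to\infty}D\,(\mathrm{OPT}-\sup_\pi J(\pi))$ over single-type instances with goal $G$, unit value and no floors.

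**COROLLARY 2 (The worst case at goal $G$).** *As $G\to\infty$, $\Lambda(G)=G^2/2+O(G^{3/2}\sqrt{\log G})$. The same holds if the supremum is restricted to type-only choice, or to donor-independent payments. Under both restrictions it equals $1$.*

### 5.2. Regular instances

The hard instances above balance supply and demand exactly. Away from such coincidences, feedback can correct fluctuations at almost no cost.

Let $\mathcal U$ be the set of pairs $(j,g)$ with $M_j(g)>0$ in some optimal plan. Call an instance *regular* if the constraints (1) indexed by $\mathcal U$ have unique optimal dual multipliers.

**THEOREM 4 (Exponentially small loss).** *For each regular instance satisfying Assumption 1 there is $c>0$ such that, for all large $\kappa$, some policy satisfies*
$$J(\pi)\ge(1-e^{-c\kappa})\,\mathrm{OPT},\qquad \liminf_{T\to\infty}S_j^{\pi,T}/\lambda_j\ge\beta_j-e^{-c\kappa}\quad(j\in\mathcal P).$$
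*If $r_j\equiv1$ and the other primitives are fixed, the instance is regular for Lebesgue-almost every $(\lambda,\beta)$ at which the program is feasible.*

## 6. Concluding remarks

In AN's model, randomness and deadlines together cost less than one project per type per deadline period, and (5) gives the exact worst case. Progress-sensitive choice and donor-dependent gifts preserve the rate $1/\kappa$, but they raise the worst-case constant from $1$ to about $G^2/2$.

For a fixed number of bands $r\ge2$, we locate the best constant only between $r^2/2$ and $r^2$. Theorem 2 does not cover clairvoyant policies. Donor behavior that depends on a project's age remains outside the model.

## EC.1. Further related work

**Queues with deadlines.** A first-come-first-served queue with a bounded sojourn time is the classical finite dam (Takács, 1967). Lemma 3 is a one-sided form of the duality between reflecting and absorbing barriers (Siegmund, 1976). AN solve the exponential-service case to prove their impossibility result. Holding early jobs until a scheduled time is the idea behind jitter control in packet networks (Verma et al., 1991). Plambeck et al. (2001) and Atar and Shifrin (2014) give asymptotically optimal controls for a multiclass single server with delay or buffer limits.

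**Product forms.** The network behind Theorem 3 is a Whittle network (Whittle, 1985; Serfozo, 1999). Its stationary law is standard. Our step is to choose its weight function so that the queues share one deadline.

**Unique prices.** Exponential concentration of queues under a unique, sharp dual solution is due to Huang and Neely (2011). Supittayapornpong and Neely (2015) use it to obtain losses exponentially small in a buffer size. Theorem 4 adapts this principle to all-or-nothing projects with deadlines, using the drift method of Hajek (1982).

## EC.2. Deferred proofs

### EC.2.1. The benchmark and the Timetable policy

The first three proofs follow the corresponding arguments of AN.

**Proof of Proposition 1.** Let $Tx^T_{ijg}$ be the expected number of type-$i$ donations to type-$j$ projects at level $g$ by time $T$. Each payment is drawn after its recipient is fixed. Hence, evaluated at $x^T$, the quantity $T\Pi_j(g)$ is the expected number of entries to level $g\ge1$, and $S_j=S_j^{\pi,T}$.

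A project receives at most one donation per level, which gives (1). Given the past and the assortment, a donor's selection probabilities lie in $\widehat F_i$, and averaging gives (2). Take horizons attaining the limit superior in $J(\pi)$, and then a subsequence on which $x^T$ converges. By fairness the limit satisfies (3), and its value is $J(\pi)$. □

**Proof of Lemma 1.** By induction on $g$ and the definition of $\Pi_j$, a route reaches $g$ with probability $\Pi_j(g)/\lambda_j$ and is kept there with probability $M_j(g)/\lambda_j$. Summing the latter over a band gives $\mathbb EK_{jk}$. Summing it against the probability that a payment from $q_{jg}$ completes the project gives $S_j/\lambda_j$. □

**Proof of Lemma 2.** We use sub-assortment sampling (Feng et al., 2024; see also the proof of Lemma 1 in AN). It states that, under weak substitutability, every vector $0\le v\le\varphi_i(\cdot\mid R)$ is the selection vector of a random subset of $R$.

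Write the dominating point as $\mu_i\sum_R\alpha_R\varphi_i(\cdot\mid R)$, with $\alpha$ a probability vector. Let $\theta_s\in[0,1]$ be the ratio of the desired total for pair $s$ to that point's coordinate. Draw $R$ from $\alpha$ and delete the pairs with $\theta_s=0$. This does not lower the other selection probabilities, and each remaining pair has a live project. Now sample a subset with selection vector $(\theta_s\varphi_i(s\mid R))_s$. For each pair in it, show one project $\ell$, drawn with probability proportional to $z_{i\ell}$. □

**Proof of Lemma 3.** Write $y=y_{jk}$ and $d=d_j$. If $y=0$, no project enters the queue, so assume $y>0$.

We may construct the system by giving each project, independently and in advance, its route and an exponential service time for each donation on that route. The times in band $k$ have mean $1/y$. Let $W_\ell$ be the sum of these band-$k$ times for project $\ell$. The $W_\ell$ are i.i.d., and $\mathbb EW_\ell=1/\lambda_j$ by Lemma 1. The queue spends at most $W_\ell$ time on project $\ell$, whatever happens in the other queues.

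Tag a project $0$ arriving at time $a$, and condition on its route, which has $K$ donations in band $k$. Extend the marked type-$j$ arrival process $(a_\ell,W_\ell)$ to negative times, and define
$$X(s)=W_0+\sum_{\ell:\ a-s\le a_\ell<a}W_\ell-s,\qquad s\ge0.$$
This is a martingale with $\mathbb EX(0)=K/y$ and no downward jumps.

*Step 1: if the tagged project is late, then $X$ exceeds $d$ before it hits zero.* The project enters the queue at $t=a+(k-1)d$ and is unfinished at $t+d$. Every entry to this queue occurs exactly $(k-1)d$ after the corresponding arrival. So the projects entering during $[t-s,t]$ bring total work at most $X(s)+s$.

Let $t-s^*$ be the start of the busy period containing $t$. Throughout $[t-s^*,t+d]$ the queue works on projects that entered during $[t-s^*,t]$, and it does not finish them. Thus $X(s^*)>d$.

Now take $0\le s\le s^*$. By (T4), projects that entered before $t-s$ are gone by $t-s+d$. Throughout $[t-s+d,t+d]$ the queue therefore works on projects that entered during $[t-s,t]$, again without finishing them. Thus $X(s)>0$.

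*Step 2: optional stopping.* Let $\tau$ be the first time at which $X\notin(0,d]$, and let $A$ be the event that $\tau<\infty$ and $X(\tau)>d$. The stopped martingale is nonnegative, so Fatou's lemma gives $\mathbb E[X(\tau);A]\le K/y$.

Reveal the exponential summands of $W_0$, and then those of each later jump, one at a time. On $A$, one summand is the first to carry the running total above $d$. By memorylessness, its excess over $d$ has conditional mean $1/y$. The remaining summands of that jump only increase $X(\tau)$. Hence
$$(d+1/y)\,\mathbb P(A)\le\mathbb E[X(\tau);A]\le K/y,$$
which gives $\mathbb P(A)\le K/(1+yd)$. □

**Proof of Theorem 1.** A project with a successful route that is never late is funded by age $r_jd_j=D_j$. By Lemmas 1 and 3 and a union bound, this happens with probability at least
$$\rho_j-\sum_k\frac{\mathbb EK_{jk}}{1+y_{jk}d_j}.$$
Substituting $\mathbb EK_{jk}=y_{jk}/\lambda_j$ and using $y/(1+yd_j)\le r_j/D_j$ gives (4).

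Every type-$j$ project arriving before $T-D_j$ is resolved by $T$. Multiplying (4) by $w_j\lambda_j$, summing, and letting $T\to\infty$ gives (5). The last sum in (5) does not depend on $\kappa$, while $\mathrm{OPT}$ is proportional to $\kappa$. □

**Proof of Corollary 1.** Let $x^*$ be optimal, and let $x'$ be a plan with $\rho_j'\ge\beta_j+\xi$ on $\mathcal P$, where $\xi>0$ does not depend on $\kappa$. Put $\eta=\max_{j\in\mathcal P}r_j^2/(\xi\lambda_jD_j)=O(1/\kappa)$. Once $\eta\le1$, the plan $(1-\eta)x^*+\eta x'$ has $\rho_j\ge\beta_j+r_j^2/(\lambda_jD_j)$ on $\mathcal P$ and value at least $(1-\eta)\mathrm{OPT}$. Apply (4). □

### EC.2.2. The price of heterogeneity

**Proof of Theorem 2.** *The instances.* Projects arrive at rate $\kappa$. Donor types $g=0,\dots,r-1$ arrive at rates $\mu_g=\kappa\varepsilon^g$. Call a donation *matched* if the donor's type equals the project's level. A matched donation at level $g$ pays $G-g$ with probability $1-\varepsilon$ and pays $1$ otherwise.

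In (a), a type-$g$ donor selects level $g$ if it is shown and otherwise leaves. Only matched donations occur, so we may give all donors the same payment laws.

In (b), every donor gives whenever a project is shown. An unmatched donation pays $r-g$ at a level $g<r$, and pays $1$ at each level $g\ge r$.

Fix a policy and a horizon $T$. Below, a *rate* is an expected total over $[0,T]$ divided by $T$. Let $u_g$ be the rate of type-$g$ donors who do not make a matched donation, and let $U=\sum_gu_g$.

*Step 1: unmatched donors cost value.* Matching every donor is a feasible plan, since $\mu_{g+1}=\varepsilon\mu_g$. A matched donation completes a project with probability at least $1-\varepsilon$. In (b), each project completed by an unmatched donation has received at least $m$ unmatched donations. The policy's success rate is therefore at most
$$\mathrm{OPT}-(1-\varepsilon)U\ \text{ in (a)},\qquad \mathrm{OPT}-(1-\varepsilon-1/m)U\ \text{ in (b)}.\tag{6}$$

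*Step 2: few unmatched donors require long queues.* For $g<r$, let $N_g(t)$ count the live projects at level $g$, and put $p_n=T^{-1}\int_0^T\mathbb P(N_g(t)=n)\,dt$. Entries to level $g\ge1$ come only from matched unit payments at level $g-1$. So for every $g<r$, the count $N_g$ steps up with intensity at most $\mu_g$.

Let $u_{g,n}$ be the part of $u_g$ due to donors who find $N_g=n$. Since $N_g(0)=0$, there are no more steps from $n+1$ to $n$ than from $n$ to $n+1$. Consequently
$$\mu_gp_{n+1}-u_{g,n+1}\le\mu_gp_n,\qquad \mu_gp_0=u_{g,0}.$$
It follows that $p_n\le u_g/\mu_g$ for all $n$. Adding an independent uniform $[0,1]$ variable to a variable with law $(p_n)$ gives a density on $[0,\infty)$ bounded by $u_g/\mu_g$. Such a density has mean at least $\mu_g/(2u_g)$. Hence
$$\bar N_g:=\sum_nnp_n\ \ge\ \frac{\mu_g}{2u_g}-\frac12.\tag{7}$$

*Step 3: long queues use up the deadline.* Let $a_g^{\rm in}$ be the rate of entries to level $g$, each weighted by the project's age. Define $a_g^{\rm out}$ in the same way for exits by a matched donation.

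Entries have rate at most $\mu_g$, and matched exits have rate $\mu_g-u_g$. Projects that enter but make no matched exit by $T$ thus have rate at most $u_g$, and their ages are at most $D$. Summing the time that projects spend at level $g$ gives
$$a_g^{\rm in}+\bar N_g\le a_g^{\rm out}+Du_g.$$
Payments are drawn afresh, so $a_{g+1}^{\rm in}=\varepsilon a_g^{\rm out}$ for $g<r-1$. Also $a_0^{\rm in}=0$ and $a_{r-1}^{\rm out}\le D\mu_{r-1}$. Dividing by $\mu_g$ and summing, the age terms telescope:
$$\sum_{g<r}\frac{\bar N_g-Du_g}{\mu_g}\le D.$$
By (7) and $\sum_g1/u_g\ge r^2/U$,
$$\frac{r^2}{2U}\le D+\frac{r/2+DU}{\mu_{r-1}}.$$
Either $U>r^2/D$, or the right side is at most $D+2r^2/\mu_{r-1}$. In both cases
$$U\ge\frac{r^2}{2D+4r^2/(\kappa\varepsilon^{r-1})}.$$
This holds for every policy and horizon, so (6) proves both parts. □

**Labels and ticks.** The policies for Theorems 3 and 4 keep one first-come-first-served queue of *labels* for each level in use. A kept label joins the queue of its level at once. As in AN, a label may be *virtual*: it moves through the queues but is never shown and earns nothing. A real label becomes virtual at its deadline.

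A type-$i$ *tick* of queue $(j,g)$ is a type-$i$ donation if the head is real, and a simulated payment from $q_{ijg}$ otherwise. By Lemma 2, the platform can produce ticks at any rates $x_{ijg}$ satisfying (2).

**Proof of Theorem 3.** Types are run separately, so we drop $j$. If $G=1$, use Timetable. Otherwise write $M_g=M(g)$, and let $g$ range over the levels with $M_g>0$. These rates are proportional to $\kappa$. Put $d=D/(G/2+\sqrt{G\ln G}+1)$. For a vector $n$ of queue lengths, define
$$\Psi(n)=\exp\Big\{-\sqrt\kappa\Big[\sum_g\Big(\frac{n_g}{M_g}-d\Big)^++\Big(\sum_g\frac{n_g}{M_g}-(D-d)\Big)^+\Big]\Big\}.$$

Labels follow the survival chain. A nonempty queue $g$ receives ticks at the planned rates, which total $M_g$. Its head also receives *extra* simulated payments, with the mixed law $q_{jg}$, at rate
$$M_g\Big(\frac{\Psi(n-e_g)}{\Psi(n)}-1\Big).$$
This rate is nonnegative and is $O(\sqrt\kappa)$ uniformly in $n$. An extra payment makes the label virtual. Successful routes arrive at rate $S$, so it suffices to bound the rate at which labels become virtual.

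*Step 1: the stationary law.* Add an outside node $o$ with $e_o=0$ and $M_o=M_0$. Let $P(g,h)$ be the probability that a label leaving $g$ next joins $h$, where $P(o,0)=1$ and all departures go to $o$. By Lemma 1, $\sum_gM_gP(g,h)=M_h$ for every node $h$.

Under the measure $\Psi$, the flow from state $n+e_g$ to state $n+e_h$ is $\Psi(n)M_gP(g,h)$. For each $n\ge0$ these flows balance, so $\Psi$ is invariant. It is positive and summable, the rates are bounded, and every state leads to $0$. The chain is therefore ergodic, with stationary law $\Psi/Z$, where $Z=\sum_n\Psi(n)$.

*Step 2: extra payments.* Draw $n$ uniformly from the box $0\le n_g\le\lfloor M_gd\rfloor$. The variables $n_g/(M_gd)$ are independent, lie in $[0,1]$ and have mean at most $1/2$. By Hoeffding's inequality, their sum exceeds $G/2+\sqrt{G\ln G}=(D-d)/d$ with probability at most $G^{-2}$. Otherwise $\Psi(n)=1$. Thus
$$Z\ge(1-G^{-2})\prod_g(M_gd).\tag{8}$$
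Summing a geometric series also gives
$$\sum_{k\ge0}e^{-\sqrt\kappa\,(k/M_g-d)^+}=(1+o(1))M_gd.\tag{9}$$
The stationary rate of extra payments at $g$ telescopes:
$$\frac{M_g}{Z}\sum_{n:\,n_g\ge1}\big(\Psi(n-e_g)-\Psi(n)\big)=\frac{M_g}{Z}\sum_{n:\,n_g=0}\Psi(n)\le\frac{1+o(1)}{(1-G^{-2})\,d}.$$
The inequality uses (8) and (9). Summing over at most $G$ levels gives $\gamma(G)/D+o(1)$.

*Step 3: deadlines.* Poisson arrivals see time averages. By (8) and (9), all but an $O(e^{-\sqrt\kappa d/2})$ fraction of arrivals therefore find a state $n$ with $\sum_gn_g/M_g\le D-d/2$. Consider such an arrival at time $a$, and put $\eta=d/(7G)$.

Entries to queue $g$ are dominated by a Poisson process of rate $(1+o(1))M_g$. Its ticks can be generated by a Poisson clock of rate $M_g$ that is ignored while the queue is empty. Apply Poisson tail bounds on a fixed fine grid of $[a,a+D]$. Except with probability $e^{-\Omega(\kappa)}$, every subinterval of length $t$ contains at most $M_g(t+\eta)$ entries and at least $M_g(t-\eta)$ clock rings, for all $g$.

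On that event, queue $g$ never exceeds $n_g+2\eta M_g$ during $[a,a+D]$. To see this, compare with time $a$ or with the last time the queue was empty. By induction along its route, the new label then spends at most $n_g/M_g+3\eta$ in queue $g$. Its total time is at most $D-d/2+3G\eta<D$.

Labels thus reach their deadlines at rate $O(\kappa e^{-\sqrt\kappa d/2})=o(1)$. Together with Step 2, this proves the theorem. □

**Proof of Corollary 2.** Theorem 3 gives $\Lambda(G)\le\gamma(G)$. Letting $\varepsilon\to0$ in Theorem 2(a) gives the lower bound $G^2/2$. In Theorem 2(b), taking $m=\lceil\sqrt G\rceil$ and $r=G-m$ gives $G^2/2-O(G^{3/2})$.

Under both restrictions one band suffices, and Theorem 1 gives the bound $1$. It is attained when every gift equals $G$ and $\lambda=\mu$, since this is AN's hard instance. □

### EC.2.3. Regular instances

**Proof of Theorem 4.** In this proof, plans, arrival rates and $\mathrm{OPT}$ refer to scale one. Constants $C$ and $c'>0$ do not depend on $\kappa$.

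*Step 1: nearby plans.* For $\delta\in\mathbb R^{\mathcal U}$, let $H(\delta)$ be the program's value when (1) is replaced by $M_s\le\Pi_s+\delta_s$ for $s\in\mathcal U$. The function $H$ is concave and polyhedral. By regularity it has a unique supergradient $V$ at zero. Hence it is finite near zero and equals $\mathrm{OPT}+V\cdot\delta$ there.

For a small $\varepsilon_0>0$ and each $\sigma\in\{\pm1\}^{\mathcal U}$, take an optimal solution $\tilde x^\sigma$ for $\delta=\varepsilon_0\sigma$. The average of $\tilde x^\sigma$ and $\tilde x^{-\sigma}$ is an optimal plan, so both vanish outside $\mathcal U$. By averaging optimal plans, we also obtain an optimal plan $x^0$ with $M_s^0>0$ throughout $\mathcal U$.

Set $x^\sigma=(1-\eta)x^0+\eta\tilde x^\sigma$ and $\varepsilon=\eta\varepsilon_0$. For a small fixed $\eta>0$ there is $b>\varepsilon$ with $M_s^\sigma\ge b$ for all $s\in\mathcal U$ and all $\sigma$. Each $x^\sigma$ satisfies (2) and (3) and has value $\mathrm{OPT}+\varepsilon V\cdot\sigma$. Moreover,
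$$c_s^\sigma:=\frac{M_s^\sigma-\varepsilon\sigma_s}{\Pi_s^\sigma}\in(0,1].$$

*Step 2: the policy.* Keep a queue of labels, of length $n_s$, for each $s\in\mathcal U$. Put $\theta=(b/4)\min_jD_j/G_j$. Set $\sigma_s=+1$ while $n_s>\theta\kappa$, and $\sigma_s=-1$ otherwise.

Produce ticks at rates $\kappa x^\sigma$. A tick of an empty queue creates a virtual label at that level, which takes the payment. A label reaching $s\in\mathcal U$ is kept with probability $c_s^\sigma$, where $\sigma$ is read just before the event. A label reaching any other level below its goal is dropped.

Then $n_s$ rises at rate $\kappa(M_s^\sigma-\varepsilon\sigma_s)$ and falls at rate $\kappa M_s^\sigma\mathbf 1\{n_s>0\}$. It therefore drifts toward $\theta\kappa$ at speed at least $\varepsilon\kappa$, with total jump rate at most $C\kappa$.

*Step 3: virtual labels are rare.* For $f=\cosh(\alpha(n_s-\theta\kappa))$, the generator satisfies
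$$\mathcal Lf\le\kappa\big[-\varepsilon(\sinh\alpha)(f-1)+C(\cosh\alpha-1)f\big]\le\kappa(C-c'f)$$
when $\alpha>0$ is a small constant. Thus $\limsup_t\mathbb Ef\le C/c'$, and
$$\limsup_{t\to\infty}\mathbb P\big(n_s(t)=0\text{ or }n_s(t)\ge2\theta\kappa\big)=e^{-\Omega(\kappa)}.\tag{10}$$

A type-$j$ label that reaches its deadline has waited at least $D_j/G_j$ in some queue. The number of ticks in such a period dominates a Poisson variable of mean $4\theta\kappa$. A label that joins behind fewer than $2\theta\kappa$ others therefore waits this long with probability $e^{-\Omega(\kappa)}$. All event rates are $O(\kappa)$, so by (10) virtual labels arise at long-run rate $e^{-\Omega(\kappa)}$.

*Step 4: value and floors.* Counting virtual labels too, type $j$ reaches its goal with intensity $\kappa S_j^\sigma$, which is at least $\kappa\beta_j\lambda_j$ for $j\in\mathcal P$. The value-weighted intensity is $\kappa(\mathrm{OPT}+\varepsilon V\cdot\sigma)$. Also,
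$$\mathbb En_s(T)=\kappa\,\mathbb E\int_0^T\big(-\varepsilon\sigma_s+M_s^\sigma\mathbf 1\{n_s=0\}\big)\,dt,$$
and the left side is bounded in $T$. By (10), every limit point of the time average of $\mathbb E\sigma_s$ is $e^{-\Omega(\kappa)}$ in absolute value. Subtracting the virtual labels proves both guarantees.

*Step 5: almost every instance with $r_j\equiv1$ is regular.* The program's value is concave and polyhedral in the right-hand sides $(\lambda_j)_j$ and $(\beta_j\lambda_j)_{j\in\mathcal P}$. It is differentiable in them at almost every feasible $(\lambda,\beta)$. At such a point, the multipliers $V_{j0}$ of $M_j(0)\le\lambda_j$ and $\nu_j$ of $S_j\ge\beta_j\lambda_j$ are unique. Put $\nu_j=0$ for $j\notin\mathcal P$.

Use AN's form of the program from Section 3. Take any optimal dual solution, with multiplier $V_{jg}$ for (1) and $p_j$ for $y_j=\sum_gM_j(g)$, and set $V_{jG_j}=w_j+\nu_j$. Complementary slackness with $x^0$ gives
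$$V_{jg}=-p_j+\sum_aq_{jg}(a)\,V_{j,\min(g+a,G_j)}\qquad\text{for }(j,g)\in\mathcal U.$$
Any level below the goal that has positive weight on the right and lies outside $\mathcal U$ has $M=0<\Pi$. Its multiplier is therefore zero.

Backward induction now gives $V_{jg}=a_{jg}(w_j+\nu_j)-b_{jg}p_j$ on $\mathcal U$. Here $b_{jg}\ge1$, and both coefficients depend only on the payment laws and $\mathcal U$. If type $j$ appears in $\mathcal U$, then $(j,0)\in\mathcal U$, so $V_{j0}$ and $\nu_j$ determine $p_j$. They then determine every $V_{jg}$ on $\mathcal U$, which is regularity. □
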